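# The Hidden Convexity of Tame Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge functions turn sparse recovery into convex optimization, but they often need many more measurements than a nonconvex search over the sparse models. Eftekhari and Mohajerin Esfahani attributed the failures of the gauge function to its convexity, and proposed the nonconvex gauge$_p$ function as a remedy.

We prove that convexity itself costs no measurements. Let the alphabet be semialgebraic or, more generally, definable in an o-minimal structure. If any method stably recovers the $r$-sparse models from a given linear operator, then so does the classical convex machine, once its atoms are replaced by suitably rescaled $r$-sparse models. The scaling depends on the operator and remains valid for all nearby operators. In particular, $2r(k+1)$ generic measurements suffice for a $k$-dimensional alphabet, with no separation or incoherence condition. Some regularity is needed: for a certain Lipschitz curve in $\mathbb R^d$, two measurements suffice but every convex regularizer needs $d$.

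The proof rests on a structure theorem of independent interest: every definable Lipschitz function on $\mathbb R^n$ is the difference of two Lipschitz convex functions.

## 1. Introduction

Many signals are combinations of a few atoms from a known alphabet $\mathcal A\subset\mathbb R^d$. The $r$-sparse models form the cone
$$\Sigma:=\Big\{\sum_{i=1}^r c_iA_i:\ c_i\ge0,\ A_i\in\mathcal A\Big\}.$$
A linear inverse problem asks for $x^\sharp\in\Sigma$ given $y=\mathcal Lx^\sharp+e$, where $\mathcal L:\mathbb R^d\to\mathbb R^m$ is linear and $e$ is noise. A regularizer $\mathcal R$ defines the learning machine
$$\min_x\ \|\mathcal Lx-y\|\quad\text{subject to}\quad \mathcal R(x)\le\mathcal R(x^\sharp).\tag{1.1}$$

The classical choice of $\mathcal R$ is the gauge function $\mathcal G_{\mathcal A}(x)$, the infimum of $\sum_i c_i$ over all decompositions $x=\sum_i c_iA_i$ with $c_i\ge0$ [2]. Eftekhari and Mohajerin Esfahani [1] exhibited alphabets for which this choice fails, and argued that convexity is the cause. Their gauge$_p$ function $\mathcal G_{\mathcal A,p}$ allows only $p$ atoms in the decomposition, and is nonconvex.

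The failure of one convex regularizer leaves a basic question open. *If a nonconvex machine recovers all sparse models stably from $\mathcal L$, is there a convex machine that does so from the same measurements?*

**Contributions.** We answer this question for tame alphabets, a class that contains all the concrete examples in [1].

(i) The answer is yes for every tame alphabet, sparsity level and operator. The noise sensitivity of the convex machine is optimal up to a factor that does not depend on the operator (Theorem 3.2).

(ii) For an arbitrary alphabet, a stable finite gauge exists exactly when the inverse of $\mathcal L$ on $\Sigma$ is a difference of Lipschitz convex functions (Proposition 3.5). We prove that every tame Lipschitz function is such a difference (Theorem 3.6).

(iii) Convex machines also match every Hölder rate of recovery, up to a logarithm (Theorem 3.7). Without tameness, they may be unable to save even one measurement (Proposition 3.8).

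**Additional details.** Section 2 recalls what stability means. It is known that some decoder is stable exactly when $\mathcal L$ is bounded below on $\Sigma-\Sigma$ [4, 5]. The decoders in that theory are nonconvex.

Guarantees for convex machines ask for more. They need a number of Gaussian measurements set by the descent cones of a given regularizer [2, 3], or a restricted isometry constant below a threshold that depends on the regularizer [6]. For particular regularizers the extra cost is real, as shown for the $\ell_1$-norm in [9] and for combinations of norms in [8]. The closest earlier work is that of Traonmilin, Gribonval and Vaiter [7], who optimize over convex regularizers for a given model set. The observation that the atoms may be drawn from $\Sigma$ itself comes from [6, 7].

Section 3 contains the main results. Differences of convex functions are a classical subject [13, 14], and include the continuous selections of finitely many functions with Lipschitz gradients. That fact does not cover tame functions, whose Hessians may blow up at the boundaries of their smooth pieces. Tame Lipschitz functions are known to be semismooth [16], which is a weaker property. We know of no earlier proof of Theorem 3.6, even in the semialgebraic case. Our proof uses the cell decomposition of Kurdyka and Parusiński [19] and a gluing lemma of Veselý and Zajíček [14].

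Section 4 gives stylized applications. The proofs are in the appendices.

**Computational aspects.** Our results concern what convex regularization can achieve statistically. The new gauge has a finite description, but we claim no efficient algorithm for evaluating it; see Section 5.

**Kurzgesagt.** On tame alphabets, whatever the gauge$_p$ machine gains in the number of measurements can also be gained by a convex machine with different atoms.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_i$ for the canonical vectors, and $u_+=\max(u,0)$. A *finite gauge* is a real-valued, convex, positively homogeneous function that is positive away from the origin. A function $h$ *convexifies* $f$ if both $h$ and $f+h$ are convex. We assume that $\Sigma\ne\{0\}$.

## 2. Stable Learning Machines

A regularizer is any function $\mathcal R:\mathbb R^d\to(-\infty,\infty]$ that is finite on $\Sigma$. Examples are $\mathcal G_{\mathcal A}$, and $\mathcal G_{\mathcal A,p}$ for $p\ge r$.

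**Definition 2.1 (Stability).** The machine (1.1) is *stable* if there is a constant $C$ such that $\|\hat x-x^\sharp\|\le C\|e\|$ for every $x^\sharp\in\Sigma$, every $e$, and every solution $\hat x$. A decoder $\Delta:\mathbb R^m\to\mathbb R^d$ is stable if the same holds for $\hat x=\Delta(y)$.

The benchmark for all methods is
$$\sigma(\mathcal L):=\inf\left\{\frac{\|\mathcal L(x-x')\|}{\|x-x'\|}:\ x,x'\in\Sigma,\ x\ne x'\right\}.$$
A stable decoder returns $x'$ on input $\mathcal Lx'$, which is also a noisy observation of $x$. Its constant is therefore at least $1/\sigma(\mathcal L)$. The next lemma is essentially the descent cone criterion of [2].

**Lemma 2.2 (Three forms of stability).** *For any regularizer, the following are equivalent.*

*(i) The machine (1.1) is stable.*

*(ii) There is $K$ such that $\|x-x^\sharp\|\le K\|\mathcal L(x-x^\sharp)\|$ whenever $x^\sharp\in\Sigma$ and $\mathcal R(x)\le\mathcal R(x^\sharp)$.*

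*(iii) For every operator in a neighborhood of $\mathcal L$, every $x^\sharp\in\Sigma$ is the unique solution of (1.1) when $e=0$.*

*Each of them implies that $\sigma(\mathcal L)>0$.*

The gauge$_r$ machine searches only over $\Sigma$, so it is stable exactly when $\sigma(\mathcal L)>0$.

Noiseless recovery for a single operator is easy to convexify. If $\sigma(\mathcal L)>0$, take as atoms the points $x$ in the closure of $\Sigma$ with $\|\mathcal Lx\|=1$. Strict convexity of the Euclidean ball then gives exact recovery. This machine need not be stable, however, and an arbitrarily small error in $\mathcal L$ may break it.

**Example 2.3 (A crease).** Let $r=1$, $\mathcal A=\{(u,v,|u|):u^2+v^2=1\}$ and $\mathcal L(u,v,w)=(u,v)$. The atoms are already normalized as above. For $x^\sharp=(0,1,0)$, the midpoint $(0,\cos t,|\sin t|)$ of two atoms is feasible. It differs from $x^\sharp$ by about $|t|$, while its measurements differ by about $t^2/2$. Hence $\mathcal G_{\mathcal A}$ is unstable.

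On the other hand,
$$\mathcal R(u,v,w)=\big|w-|u|\big|+|u|+\sqrt{u^2+v^2}$$
satisfies Lemma 2.2(ii). It is convex because its first two terms add up to $\max(w,2|u|-w)$. The first term is a nonconvex penalty for leaving $\Sigma$, and the second repairs its nonconvexity using only measured quantities.

## 3. Convexification Theory and Main Results

We now show that the repair in Example 2.3 is possible for every tame alphabet.

### 3.1. Tame Alphabets

**Definition 3.1 (Tameness).** Fix an o-minimal expansion of the real field [17, 18]. A set or function is *tame* if it is definable in this structure. A family $\{f_t\}$ is tame if $(t,z)\mapsto f_t(z)$ is tame, and likewise for families of sets.

A reader may take "tame" to mean "semialgebraic" throughout. The larger structure $\mathbb R_{\mathrm{an},\exp}$ also contains the exponential function and all compact analytic submanifolds [18]. Tame alphabets may be singular or disconnected, and $\Sigma$ need not be closed.

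### 3.2. A New Convex Machine

**Theorem 3.2 (Convexification).** *For every tame alphabet $\mathcal A$ and every $r$, there is a constant $C=C(\mathcal A,r)$ with the following property. For every linear operator $\mathcal L$ with $\sigma:=\sigma(\mathcal L)>0$, there is a finite gauge $\mathcal R$, which is a norm if $\mathcal A=-\mathcal A$, such that:*

*(i) For all $x^\sharp\in\Sigma$ and $x\in\mathbb R^d$,*
$$\|x-x^\sharp\|\le\mathcal R(x)-\mathcal R(x^\sharp)+\frac C\sigma\|\mathcal L(x-x^\sharp)\|.\tag{3.1}$$
*Moreover, $\|x\|\le\mathcal R(x)\le\|x\|+\frac C\sigma\|\mathcal Lx\|$.*

*(ii) Every nonzero $x^\sharp\in\Sigma$ has a certificate $Q\in\operatorname{range}(\mathcal L^*)$ such that $\langle Q,x\rangle\le\mathcal R(x)$ for all $x$, with equality exactly on the ray through $x^\sharp$.*

*(iii) Inequality (3.1) also holds for the classical gauge function of the alphabet $\mathcal B:=\{x\in\Sigma:\mathcal R(x)=1\}$. A minimal decomposition of a nonzero $x^\sharp\in\Sigma$ in $\mathcal B$ uses only the atom $x^\sharp/\mathcal R(x^\sharp)$.*

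*(iv) There is a tame function $\Psi$ such that $\mathcal R(x)=\int_{[0,1]^m}\Psi(x,\omega)\,d\omega$.*

By (3.1), every solution of (1.1) satisfies
$$\|\hat x-x^\sharp\|\le\frac{2C}{\sigma}\|e\|.\tag{3.2}$$
The same bound holds for every minimizer of $\mathcal R(x)+\frac C\sigma\|\mathcal Lx-y\|$, a program that needs neither $\mathcal R(x^\sharp)$ nor the noise level. Inequalities of the form (3.1) are known as sharpness bounds [12]. Part (ii) provides a single certificate where the gauge$_p$ theory uses one for each slice of the alphabet.

**Corollary 3.3 (Convexity costs no measurements).** *For a tame alphabet and any operator $\mathcal L$, the following are equivalent:*

*(a) some decoder is stable;*

*(b) the gauge$_p$ machine is stable for some $p\ge r$;*

*(c) the machine (1.1) is stable for some finite gauge;*

*(d) $\sigma(\mathcal L)>0$.*

Indeed, Section 2 shows that each of (a)–(c) implies (d), and that (d) implies (b). Theorem 3.2 and the penalized program above give (c) and (a).

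**Remark 3.4 (Dependence on the operator).** By Lemma 2.2, the gauge of Theorem 3.2 serves a whole neighborhood of $\mathcal L$. By compactness, for each $\sigma_0>0$, finitely many gauges serve all $m\times d$ operators with $\|\mathcal L\|=1$ and $\sigma(\mathcal L)\ge\sigma_0$.

Some dependence on $\mathcal L$ is unavoidable. Take $\mathcal A=\{\pm\mathbf e_i\}_{i\le d}$, $r=1$ and a Gaussian operator with $m=2$, so that $\sigma(\mathcal L)>0$ almost surely. Fix a convex $\mathcal R$ in advance, and let $x^\sharp$ maximize it on $\mathcal A$. All of $\operatorname{conv}(\mathcal A)$ is then feasible. As $d\to\infty$, the vector $\mathcal Lx^\sharp$ lies in the convex hull of the other columns with probability tending to one, and recovery fails.

### 3.3. Why Differences of Convex Functions?

Suppose that a map $\Phi:\mathbb R^m\to\mathbb R^d$ inverts $\mathcal L$ on $\Sigma$. Our gauge has the form
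$$\|x-\Phi(\mathcal Lx)\|+(\text{a Lipschitz function of }\mathcal Lx).$$
The second term must absorb the nonconvexity of the first. The next result identifies what this requires of $\Phi$, and shows that no other gauge can avoid the requirement. Its "only if" part adapts an argument of Zajíček [15].

**Proposition 3.5 (Exact criterion).** *Let $\mathcal A$ be any alphabet. The machine (1.1) is stable for some finite gauge if and only if there are Lipschitz convex functions $g_i,h_i$ on $\mathbb R^m$ such that $x_i=g_i(\mathcal Lx)-h_i(\mathcal Lx)$ for all $x\in\Sigma$ and $i\le d$.*

Stable recovery by any method thus needs a Lipschitz inverse, while stable recovery by a gauge needs an inverse that is a difference of Lipschitz convex functions. Our second main result is that these requirements coincide for tame maps.

**Theorem 3.6 (Structure of tame Lipschitz functions).** *Every tame Lipschitz function $f:\mathbb R^n\to\mathbb R$ is the difference of two Lipschitz convex functions.*

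*More precisely, let $\{f_t\}$ be a tame family of $1$-Lipschitz functions on $\mathbb R^n$. There are a constant $K$ and a tame family $\{\psi_{t,\omega}\}$ of $K$-Lipschitz functions, vanishing at the origin, such that*
$$h_t:=\int_{[0,1]^n}\psi_{t,\omega}\,d\omega\tag{3.3}$$
*convexifies $f_t$ for every $t$.*

The idea of the proof is as follows. We cut the space into cells, on each of which the second derivative in some fixed direction is comparable to the whole Hessian. On such a cell, the level sets of the first derivative in that direction are Lipschitz graphs, however large the Hessian is. The function $f$ is then a superposition of hinges along these graphs. Each graph is a tame Lipschitz function of $n-1$ variables, so induction applies. Such level sets are polar varieties, whose use in Lipschitz geometry goes back to Mostowski [20].

### 3.4. Slower Rates and Wild Alphabets

When $\sigma(\mathcal L)=0$, recovery may still be possible at a slower rate. Convexity does not change the exponent.

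**Theorem 3.7 (Hölder rates).** *Let $X\subset\mathbb R^d$ be bounded and tame, and let $0<\theta\le1$. Suppose that $\|x-x'\|\le C_0\|\mathcal L(x-x')\|^\theta$ for all $x,x'\in X$. Then there are a convex $\mathcal R:\mathbb R^d\to\mathbb R$ and a constant $C$ such that, for $x^\sharp\in X$, $0<\epsilon\le1/2$ and $\|e\|\le\epsilon$, every solution of (1.1) satisfies*
$$\|\hat x-x^\sharp\|\le C\big(\epsilon\log^2(1/\epsilon)\big)^\theta.$$

For alphabets that are not tame, the thesis of [1] can hold in the strongest possible form.

**Proposition 3.8 (A wild curve).** *For every $d\ge3$ there is a Lipschitz curve $a:[0,1]\to\mathbb R^d$ with the following property. For $\mathcal A=\pm a([0,1])$ and $r=1$, the gauge$_1$ machine is stable with two measurements. If (1.1) is stable for some convex regularizer and some operator, then that operator is injective.*

## 4. Stylized Applications

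A dimension count turns Theorem 3.2 into a sample complexity.

**Corollary 4.1 (Generic measurements).** *Let $\mathcal A$ be a tame alphabet of dimension $k$, and let $m\ge\dim(\Sigma-\Sigma)$. Then almost every $m\times d$ operator satisfies $\sigma(\mathcal L)>0$, and so admits a gauge as in Theorem 3.2. In particular, $m\ge2r(k+1)$ suffices.*

### 4.1. Manifold-Like Models

Consider the Gaussian waves $\pm(\exp(-\|t_l-z\|^2))_{l\le d}$, sampled at points $t_1,\dots,t_d$, with centers $z\in[0,1]^k$. In the experiments of [1], the classical gauge fails on two nearby waves of opposite signs. Known separation-free guarantees in several dimensions assume nonnegative amplitudes and use tensor grids of measurements [10, 11]. Corollary 4.1 gives a norm that stably recovers every signed superposition of $r$ waves from $2r(k+1)$ measurements, however close the centers are. The error is measured on the superposition, as in (3.2).

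The same count applies to the range of a neural network with $k$ inputs and ReLU, sigmoid or softmax activations. It involves no reach, volume or critical angle, although the constant $C$ depends on the alphabet.

### 4.2. Sparse Principal Component Analysis and Related Models

For the alphabet $\{uu^\top:\|u\|=1,\ \|u\|_0\le s\}$, Corollary 4.1 gives $2rs$ measurements, regardless of the ambient dimension. The spikes may overlap and need not be orthogonal or diffuse. Three other examples follow.

| Models | Sufficient $m$ for some norm |
|---|---|
| $r$-sparse vectors in $\mathbb R^d$ | $2r$ |
| $n\times n$ matrices of rank at most $r\le n/2$ | $4r(n-r)$ |
| tensors in $(\mathbb R^n)^{\otimes q}$ of rank at most $r$ | $2r(q(n-1)+1)$ |

In the first row, the $\ell_1$-norm needs order $r\log(d/r)$ measurements for every operator [9].

## 5. Computational Aspects

For a semialgebraic alphabet, Theorem 3.2(iv) expresses the new gauge as an $m$-fold integral of a semialgebraic function. By [21], it is therefore definable in $\mathbb R_{\mathrm{an},\exp}$. We give no explicit bound on the size of this description or on $C(\mathcal A,r)$. Sparse approximation is NP-hard [22], so an efficient construction for all alphabets and operators should not be expected.

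Theorem 3.6 also bears on the gauge$_p$ machine itself. For a compact tame alphabet, its feasible set $F$ is compact and tame. If $\mu>\|\mathcal L\|$, its solutions are exactly the unconstrained minimizers of
$$\|\mathcal Lx-y\|+\mu\operatorname{dist}(x,F),$$
since projecting an infeasible point onto $F$ lowers this objective. By Theorem 3.6, this exact penalty is a difference of two Lipschitz convex functions.

## Appendix A. Technical Details of Section 2

### A.1. Proof of Lemma 2.2

Call $v=x-x^\sharp$ a *descent step* if $x^\sharp\in\Sigma$ and $\mathcal R(x)\le\mathcal R(x^\sharp)$.

With $e=\mathcal Lv$, the point $x$ is feasible and has zero residual, so (i) implies (ii). Conversely, a solution has residual at most $\|e\|$. Hence $\|\mathcal L(\hat x-x^\sharp)\|\le2\|e\|$, and (ii) implies (i).

Statement (iii) says that no operator $\mathcal L'$ near $\mathcal L$ annihilates a nonzero descent step. Under (ii), this holds whenever $\|\mathcal L'-\mathcal L\|<1/K$. Conversely, $\mathcal L-(\mathcal Lv)v^\top/\|v\|^2$ annihilates $v$ and lies at distance $\|\mathcal Lv\|/\|v\|$ from $\mathcal L$. So (iii) implies (ii).

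Finally, for $x,x'\in\Sigma$, one of $\pm(x-x')$ is a descent step. Thus (ii) gives $\sigma(\mathcal L)\ge1/K$. ∎

## Appendix B. Technical Details of Section 3

### B.1. Preliminaries

We use the following standard facts [17, 18].

- Anything defined from tame objects by a first-order formula is tame, jointly in its parameters. This covers infima, unique minimizers, derivatives and limits. Tame functions are Borel.
- A tame subset of a line is a finite union of points and intervals. A bounded tame function on a half-line has a limit at infinity.
- A tame function on $\mathbb R^n$ is $C^2$ outside a closed nowhere dense set.

We also need the L-regular cell decomposition with parameters. Write $z_{<j}=(z_1,\dots,z_{j-1})$.

**Lemma B.1 (Lipschitz cells; Kurdyka and Parusiński [19, Section 1]).** *There is $M\ge1$, depending only on $n$, with the following property. For every tame family $\{X_t\}$ of bounded subsets of $\mathbb R^n$, there are finitely many tame families $\{\Gamma^i_t\}$ and orthogonal matrices $O_i$ such that $X_t=\bigcup_i\Gamma_t^i$ for all $t$. Each $O_i\Gamma^i_t$ is either nowhere dense, or a connected open set of the form*
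$$\{z:\ a_j(z_{<j})<z_j<b_j(z_{<j})\ \text{ for } j=1,\dots,n\},\tag{B.1}$$
*where $a_j,b_j:\mathbb R^{j-1}\to\mathbb R$ are $M$-Lipschitz and form tame families in $t$.*

In [19], the walls $a_j,b_j$ have bounded gradients on their base cells, and these cells are quasi-convex. Both constants depend only on $n$. The walls are therefore Lipschitz, and we have extended them to $\mathbb R^{j-1}$ by the tame formula $z\mapsto\inf_{z'}\{a_j(z')+M\|z-z'\|\}$.

The next statement is a form of the mixing lemma of [14]. We include a proof because we need the explicit formula.

**Lemma B.2 (Gluing).** *Suppose that $h$ convexifies each of $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$. Let $f$ be continuous on an open ball $\Omega$, with $f(z)\in\{f_1(z),\dots,f_N(z)\}$ for every $z\in\Omega$. Then*
$$W:=h+\sum_{i<j}\big(h+\max(f_i,f_j)\big)$$
*is convex, and $f+W$ is convex on $\Omega$.*

*Proof.* The functions $g_i=f_i+h$ are convex, so $W=h+\sum_{i<j}\max(g_i,g_j)$ is convex.

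Suppose that $F=f+W$ is not convex. Then, on some segment and for some affine $\ell$, the function $F-\ell$ vanishes at both endpoints and has a positive maximum. Identify the segment with an interval, and let $\tau$ be the largest maximizer.

There are indices $i,j$ such that $f=f_i$ along a sequence increasing to $\tau$, and $f=f_j$ along a sequence decreasing to $\tau$. By continuity, $f=f_i=f_j$ at $\tau$. Pick $\tau_-<\tau<\tau_+$ from these sequences.

We have $F=(f+h)+\sum_{i'<j'}\max(g_{i'},g_{j'})$. If $i=j$, replace $f+h$ by $g_i$ in this expression. If $i\neq j$, replace $(f+h)+\max(g_i,g_j)$ by $g_i+g_j$. In both cases we obtain a convex function $G$ with $G(\tau)=F(\tau)$ and $G(\tau_\pm)\le F(\tau_\pm)$. Hence
$$(G-\ell)(\tau_-)\le(G-\ell)(\tau),\qquad (G-\ell)(\tau_+)<(G-\ell)(\tau),$$
which contradicts the convexity of $G-\ell$. ∎

### B.2. Proof of Theorem 3.6

Call a family of functions on $\mathbb R^n$ *admissible* if, up to additive constants, it has the form (3.3) with a tame and uniformly Lipschitz integrand vanishing at the origin. Admissible families are closed under sums and scalar multiples. They include every tame and uniformly Lipschitz family.

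We show by induction on $n$ that every tame and uniformly Lipschitz family has an admissible family of convexifiers. The case $n=0$ is trivial. Let $n\ge1$, and scale so that each $f_t$ is $1$-Lipschitz.

**Step 1: Cells with a dominant direction.** With $M$ from Lemma B.1, put
$$\Xi:=\{\xi\in\mathbb R^n:\ \|\xi\|=1,\ \ \xi_j>M\|\xi_{<j}\|+\kappa\ \text{ for all } j\}.$$
For a small $\kappa=\kappa(n)>0$, this set contains the unit vector proportional to $((2M)^j)_{j\le n}$. It is relatively open in the sphere, so no nonzero quadratic form vanishes on it. By equivalence of norms, there is $c=c(n)>0$ such that
$$\sup_{\xi\in\Xi}|\xi^\top H\xi|\ge3c\|H\|\quad\text{for all symmetric } H.\tag{B.2}$$
Fix a finite $c$-net $H_1,H_2,\dots$ of the symmetric matrices of norm one.

Introduce a new parameter $\rho>0$, and let $\Omega$ be the open ball of radius $\rho$ about the origin. We drop the parameters from the notation and write $f=f_t$. Every object below is tame in the parameters, apart from the convexifiers, and no constant depends on them.

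Among the points of $\Omega$ near which $f$ is $C^2$, let $X_0$ consist of those where $\nabla^2f=0$. For $l\ge1$, let $X_l$ consist of those where
$$\nabla^2f\ne0\quad\text{and}\quad\left\|\frac{\nabla^2f}{\|\nabla^2f\|}-H_l\right\|\le c.$$
Apply Lemma B.1 to each $X_l$. The resulting open cells are bounded in number, and their union is dense in $\Omega$. Steps 2–4 prove the following.

> **Claim.** For each open cell $\Gamma$, the restriction $f|_\Gamma$ has a tame and uniformly Lipschitz extension $f_\Gamma$ to $\mathbb R^n$ with an admissible convexifier.

If $\Gamma\subset X_0$, then $f$ is affine on $\Gamma$ and the claim is clear. Otherwise $\Gamma\subset X_l$ for some $l\ge1$. Rotate the coordinates, and $H_l$ with them, so that $\Gamma$ has the form (B.1). By (B.2), there is $\xi\in\Xi$, independent of the parameters, with $|\xi^\top H_l\xi|\ge2c$.

If $h$ convexifies a function $g$, then $h+g$ convexifies $-g$. We may therefore replace $f$ by $-f$ if necessary, and assume that
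$$\xi^\top\nabla^2f\,\xi\ \ge\ c\|\nabla^2f\|>0\quad\text{on }\Gamma.\tag{B.3}$$

**Step 2: The cell is a band in the direction $\xi$.** Write $z=w+u\xi$ with $w\in\xi^\perp\cong\mathbb R^{n-1}$, and use $(w,u)$ as coordinates.

The function $z_j-a_j(z_{<j})$ is $(M+1)$-Lipschitz. Since $\xi\in\Xi$, it increases in $u$ at rate at least $\kappa$. Its zero set is therefore the graph $u=\alpha_j(w)$ of an $(M+1)/\kappa$-Lipschitz function on $\mathbb R^{n-1}$, and it is positive exactly above this graph. In the same way, $z_j-b_j(z_{<j})$ is negative exactly below an $(M+1)/\kappa$-Lipschitz graph $u=\beta_j(w)$.

Put $\alpha=\max_j\alpha_j$ and $\beta=\max(\alpha,\min_j\beta_j)$. These functions have the same Lipschitz bound, $\alpha\le\beta$ everywhere, and
$$\Gamma=\{(w,u):\ \alpha(w)<u<\beta(w)\}.$$

**Step 3: The level sets of the slope are Lipschitz.** For $\lambda\in[-1,1]$ and $w\in\mathbb R^{n-1}$, define
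$$s_\lambda(w):=\operatorname*{arg\,min}_{\alpha(w)\le u\le\beta(w)}\ \{f(w,u)-\lambda u\}.$$
By (B.3), the objective is strictly convex on this interval, so the minimizer is unique. The objective and the interval vary continuously with $w$, and hence $s_\lambda$ is continuous.

On the open set where $\alpha<s_\lambda<\beta$, we have $\partial_uf(w,s_\lambda(w))=\lambda$. The implicit function theorem and (B.3) give
$$\|\nabla s_\lambda\|=\frac{\|\nabla_w\partial_uf\|}{\partial_u^2f}\le\frac1c.$$
Everywhere else, $s_\lambda$ equals $\alpha$ or $\beta$. By tameness, each segment in $\mathbb R^{n-1}$ splits into finitely many points and intervals, on each of which one of these three cases holds. It follows that $s_\lambda$ is Lipschitz on $\mathbb R^{n-1}$, with constant $\max(1/c,(M+1)/\kappa)$.

**Step 4: A superposition of hinges.** For $(w,u)\in\Gamma$, strict convexity shows that $s_\lambda(w)<u$ if and only if $\lambda<\partial_uf(w,u)$. Since $|\partial_uf|\le1$,
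$$\partial_uf(w,u)=-1+\int_{-1}^1\mathbf 1\{s_\lambda(w)<u\}\,d\lambda.$$
Integrate in $u$, starting from $\alpha(w)\le s_\lambda(w)$. We find that $f$ agrees on $\Gamma$ with
$$f_\Gamma(w,u):=f(w,\alpha(w))+\alpha(w)-u+\int_{-1}^1\big(u-s_\lambda(w)\big)_+\,d\lambda.\tag{B.4}$$

This formula defines a uniformly Lipschitz function on all of $\mathbb R^n$. It is tame despite the integral, because
$$f_\Gamma(w,u)=\begin{cases}f(w,\alpha(w))+\alpha(w)-u,&u\le\alpha(w),\\ f(w,u),&\alpha(w)\le u\le\beta(w),\\ f(w,\beta(w))+u-\beta(w),&u\ge\beta(w).\end{cases}$$

The functions $w\mapsto f(w,\alpha(w))+\alpha(w)$ and $-s_\lambda$ form tame and uniformly Lipschitz families on $\mathbb R^{n-1}$, with parameters $(t,\rho)$ and $(t,\rho,\lambda)$. By induction, they have admissible convexifiers $h^0$ and $h^1_\lambda$. The function
$$\big(u-s_\lambda(w)\big)_++h^1_\lambda(w)=\max\big\{u+(h^1_\lambda-s_\lambda)(w),\ h^1_\lambda(w)\big\}$$
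is convex in $(w,u)$. By (B.4), the function $h^0+\int_{-1}^1h^1_\lambda\,d\lambda$ therefore convexifies $f_\Gamma$. It is admissible on $\mathbb R^n$, with $(\lambda+1)/2$ as the $n$th variable of integration. This proves the claim.

**Step 5: Gluing.** For parameters at which a cell is nowhere dense, take its extension and its convexifier to be zero. Every point of $\Omega$ lies in the closure of an open cell $\Gamma$, and there $f=f_\Gamma$ by continuity. The sum of the convexifiers of all cells convexifies every $f_\Gamma$.

Lemma B.2 now gives a convex function $W_{t,\rho}$ such that $f_t+W_{t,\rho}$ is convex on $\Omega$. The formula in that lemma shows that $W_{t,\rho}$ is admissible. After subtracting a constant, we may write
$$W_{t,\rho}=\int_{[0,1]^n}\psi_{t,\rho,\omega}\,d\omega,$$
where the integrands form a tame family of $K$-Lipschitz functions vanishing at the origin.

For fixed $t,\omega,z$, the value $\psi_{t,\rho,\omega}(z)$ is a tame function of $\rho$, bounded by $K\|z\|$. It has a limit $\psi_{t,\omega}(z)$ as $\rho\to\infty$. These limits form a tame family of $K$-Lipschitz functions vanishing at the origin. By dominated convergence, $W_{t,\rho}$ converges pointwise to the function $h_t$ in (3.3). Hence $h_t$ and $f_t+h_t$ are convex on $\mathbb R^n$. ∎

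### B.3. Proof of Theorem 3.2

If $m>d$, we identify the range of $\mathcal L$ isometrically with a subspace of $\mathbb R^d$. It thus suffices to find a constant for each $m\le d$. By rescaling $\mathcal L$, we may also assume that $\sigma=1$.

**Step 1: A tame inverse.** Define $\Phi:\mathbb R^m\to\mathbb R^d$ by
$$\Phi_i(y):=\inf_{x\in\Sigma}\ \{x_i+\|y-\mathcal Lx\|\}.$$
We have $|x_i-x_i'|\le\|\mathcal L(x-x')\|$ on $\Sigma$. Hence $\Phi_i$ is finite and $1$-Lipschitz, and $\Phi(\mathcal Lx)=x$ for $x\in\Sigma$. It is positively homogeneous because $\Sigma$ is a cone. If $\mathcal A=-\mathcal A$, replace $\Phi$ by its odd part, which has the same properties.

As $\mathcal L$ ranges over the operators with $\sigma(\mathcal L)=1$, the functions $\Phi_i$ form a tame family. Theorem 3.6 gives $K$-Lipschitz convexifiers $h_i$, with $K$ independent of $\mathcal L$.

Replace $h_i(y)$ by $\lim_{\tau\to\infty}h_i(\tau y)/\tau$. As in Step 5 above, this limit can be taken under the integral, so the form (3.3) is preserved. The new $h_i$ is positively homogeneous. It still convexifies $\Phi_i$, because $\Phi_i$ is positively homogeneous.

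**Step 2: The gauge.** Put $\phi:=\sum_i(2h_i+\Phi_i)$. For $\|v\|_\infty\le1$, the function
$$\phi+\langle v,\Phi\rangle=\sum_i\big[(1+v_i)(h_i+\Phi_i)+(1-v_i)h_i\big]\tag{B.5}$$
is convex. If $\Phi$ is odd, the left-hand side stays convex when $\phi$ is replaced by its even part, and we make this replacement.

Let $K_1>0$ bound the sum of the Lipschitz constants of $\phi$ and $\Phi$. We can take $K_1=d(2K+1)+\sqrt d$. Define
$$\mathcal R(x):=\|x-\Phi(\mathcal Lx)\|+\phi(\mathcal Lx)+K_1\|\mathcal Lx\|.$$
The first two terms add up to
$$\max_{\|v\|\le1}\ \big\{\langle v,x\rangle+(\phi-\langle v,\Phi\rangle)(\mathcal Lx)\big\},$$
so $\mathcal R$ is convex. It is positively homogeneous, is even in the symmetric case, and has the form required in (iv). Since $\Phi$ and $\phi$ vanish at the origin,
$$\|x\|\le\mathcal R(x)\le\|x\|+2K_1\|\mathcal Lx\|.$$

For $x^\sharp\in\Sigma$ we have $\Phi(\mathcal Lx^\sharp)=x^\sharp$, and therefore
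$$\begin{aligned}\mathcal R(x)-\mathcal R(x^\sharp)&\ge\|x-x^\sharp\|-\|\Phi(\mathcal Lx)-\Phi(\mathcal Lx^\sharp)\|-|\phi(\mathcal Lx)-\phi(\mathcal Lx^\sharp)|-K_1\|\mathcal L(x-x^\sharp)\|\\&\ge\|x-x^\sharp\|-2K_1\|\mathcal L(x-x^\sharp)\|.\end{aligned}$$
This proves (i) with $C=2K_1$.

**Step 3: Certificates and atoms.** Let $y^\sharp=\mathcal Lx^\sharp\ne0$, and let $q$ be a subgradient of $\phi$ at $y^\sharp$. By homogeneity, $\langle q,y\rangle\le\phi(y)$ for all $y$, with equality on the ray through $y^\sharp$. Put $Q=\mathcal L^*(q+K_1y^\sharp/\|y^\sharp\|)$. Then
$$\langle Q,x\rangle\le\phi(\mathcal Lx)+K_1\|\mathcal Lx\|\le\mathcal R(x).$$
Equality holds throughout exactly when $\mathcal Lx=\tau y^\sharp$ for some $\tau\ge0$ and $x=\Phi(\mathcal Lx)$. This means $x=\tau x^\sharp$, which proves (ii).

By sublinearity, $\mathcal G_{\mathcal B}\ge\mathcal R$. Equality holds on $\Sigma$, because each nonzero $x\in\Sigma$ is $\mathcal R(x)$ times an atom of $\mathcal B$. Hence (3.1) holds for $\mathcal G_{\mathcal B}$.

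Finally, suppose that $x^\sharp=\sum_ic_iB_i$ with $B_i\in\mathcal B$, $c_i>0$ and $\sum_ic_i=\mathcal R(x^\sharp)$. Pairing with $Q$ forces $\langle Q,B_i\rangle=1$ for all $i$. By (ii), each $B_i$ equals $x^\sharp/\mathcal R(x^\sharp)$. This proves (iii). ∎

### B.4. Proof of Proposition 3.5

Suppose that $g_i,h_i$ exist. Replace each by its recession function, such as $y\mapsto\lim_{\tau\to\infty}g_i(\tau y)/\tau$. Since $\Sigma$ is a cone, the functions $\Phi_i=g_i-h_i$ still invert $\mathcal L$ on $\Sigma$. The construction in Step 2 of Appendix B.3 needs no tameness, and gives a finite gauge that satisfies Lemma 2.2(ii).

Conversely, let a finite gauge satisfy Lemma 2.2(ii) with constant $K$. Choose $a,b>0$ with $a\|x\|\le\mathcal R(x)\le b\|x\|$. Put $c=a/(1+K\|\mathcal L\|)$ and $K'=(b+c)K$. We claim that, for $x^\sharp\in\Sigma$ and $v=x-x^\sharp$,
$$c\|v\|\le\mathcal R(x)-\mathcal R(x^\sharp)+K'\|\mathcal Lv\|.\tag{B.6}$$
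This is clear if $x^\sharp=0$. If $\mathcal R(x)\le\mathcal R(x^\sharp)$, it follows from $\|v\|\le K\|\mathcal Lv\|$ and $\mathcal R(x^\sharp)-\mathcal R(x)\le b\|v\|$.

In the remaining case, let $x'\in\Sigma$ be the positive multiple of $x^\sharp$ with $\mathcal R(x')=\mathcal R(x)$. Then $a\|x'-x^\sharp\|\le\mathcal R(x)-\mathcal R(x^\sharp)$ and $\|x-x'\|\le K\|\mathcal L(x-x')\|$. The triangle inequality gives
$$\|v\|\le K\|\mathcal Lv\|+(1+K\|\mathcal L\|)\,\|x'-x^\sharp\|,$$
and (B.6) follows.

For $\|u\|\le c$, define
$$G_u(y):=\inf_x\ \{\mathcal R(x)+\langle u,x\rangle+K'\|\mathcal Lx-y\|\}.$$
This function is nonnegative, convex and $K'$-Lipschitz. By (B.6), $G_u(\mathcal Lx^\sharp)=\mathcal R(x^\sharp)+\langle u,x^\sharp\rangle$ for $x^\sharp\in\Sigma$. We can therefore take $g_i=G_{c\mathbf e_i}/c$ and $h_i=G_0/c$. ∎

### B.5. Proof of Theorem 3.7

Rescale $\mathcal L$ so that $C_0=1$. The functions
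$$\Phi^\eta_i(y):=\inf_{x\in X}\ \{\eta x_i+\|y-\mathcal Lx\|\},\qquad0<\eta\le1,$$
form a tame family of $1$-Lipschitz functions. By Theorem 3.6 and (B.5), there are convex $K$-Lipschitz functions $\phi^\eta$, with $K$ independent of $\eta$, such that every $\phi^\eta\pm\Phi_i^\eta$ is convex. Normalize them so that $\phi^\eta(0)=0$.

For $j\ge1$, put $\delta_j=2^{-j}$, $\eta_j=\delta_j^{1-\theta}$ and
$$P_j(x):=\big(\|\eta_jx-\Phi^{\eta_j}(\mathcal Lx)\|_\infty-\delta_j\big)_+.$$
Since $\eta_j\tau^\theta\le\delta_j+\tau$ for $\tau\ge0$, every $x\in X$ satisfies $\eta_jx_i-\delta_j\le\Phi_i^{\eta_j}(\mathcal Lx)\le\eta_jx_i$. Hence $P_j$ vanishes on $X$.

Each $P_j+\phi^{\eta_j}\circ\mathcal L$ is a maximum of convex functions. These functions are locally bounded uniformly in $j$, because $X$ is bounded. So
$$\mathcal R:=\sum_{j\ge1}j^{-2}\big(P_j+\phi^{\eta_j}\circ\mathcal L\big)$$
is finite and convex.

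A solution of (1.1) satisfies $\mathcal R(\hat x)\le\mathcal R(x^\sharp)$ and $\|\mathcal L(\hat x-x^\sharp)\|\le2\epsilon$. It follows that $P_j(\hat x)\le4Kj^2\epsilon$ for every $j$, and so
$$\eta_j\|\hat x-x^\sharp\|_\infty\le4Kj^2\epsilon+2\delta_j+2\epsilon.$$
Choose $j$ with $\delta_j$ comparable to $\epsilon\log^2(1/\epsilon)$. The right-hand side is then $O(\delta_j)$, and the error is $O(\delta_j^\theta)$. ∎

### B.6. Proof of Proposition 3.8

Partition $[0,1]$ into measurable sets $E_2,\dots,E_d$, each of which meets every subinterval in positive measure. Such sets are obtained by placing disjoint Cantor sets of positive measure in the rational intervals. Put $v_2=\mathbf e_2$, $v_j=\mathbf e_2+\mathbf e_j$ for $j\ge3$, and
$$a(t):=\mathbf e_1+\sum_{j=2}^d|E_j\cap[0,t]|\,v_j.$$
The first two coordinates of $a(t)$ are $1$ and $t$. The others are $1$-Lipschitz with values in $[0,1]$. The cone $\Sigma=\{c\,a(t):c\in\mathbb R,\ t\in[0,1]\}$ is closed and symmetric. It spans $\mathbb R^d$, so $\operatorname{conv}(\Sigma)=\mathbb R^d$.

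For $j\ge3$,
$$|c\,a_j(t)-c'a_j(t')|\le|c-c'|+|c'||t-t'|\le2|c-c'|+|ct-c't'|.$$
The projection onto the first two coordinates thus has $\sigma>0$, and the gauge$_1$ machine is stable for it.

Now let $\mathcal R$ be a convex regularizer. It is finite on $\operatorname{conv}(\Sigma)=\mathbb R^d$, and hence locally Lipschitz. Define
$$J(x,v):=\inf_{\tau>0}\frac{\mathcal R(x+\tau v)+\mathcal R(x-\tau v)-2\mathcal R(x)}{\tau}=\mathcal R'(x;v)+\mathcal R'(x;-v).$$
This function is jointly upper semicontinuous and is a seminorm in $v$. If $J(x,\cdot)=0$, then $\mathcal R$ is differentiable at $x$.

Fix $c\ne0$. For almost every $t\in E_j$, we have $a'(t)=v_j$ and the Lipschitz function $t\mapsto\mathcal R(c\,a(t))$ is differentiable. At such points $J(c\,a(t),v_j)=0$. Moreover, $J(x,x)=0$ at all but countably many points of each line through the origin.

Each of the $d$ conditions $J(x,x)=0$ and $J(x,v_j)=0$ therefore holds on a dense subset of $\Sigma$, which is a $G_\delta$ by semicontinuity. By Baire's theorem, they hold simultaneously on a dense set. For nonzero $x\in\Sigma$, the vectors $x,v_2,\dots,v_d$ form a basis. Hence $\mathcal R$ is differentiable on a dense subset of $\Sigma$.

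Suppose that the machine is stable. If the gradient is nonzero at one of these points, Lemma 2.2(ii) gives $\|v\|\le K\|\mathcal Lv\|$ on an open half-space. By symmetry and continuity, the same holds for all $v$. Otherwise all these points minimize $\mathcal R$. The set of minimizers is closed and convex, so it equals $\mathbb R^d$, and the inequality again holds for all $v$. In both cases $\mathcal L$ is injective. ∎

## Appendix C. Technical Details of Section 4

### C.1. Proof of Corollary 4.1

Tame maps do not increase dimension, and closure preserves it [17]. The set $\Sigma-\Sigma$ is a tame image of $(\mathbb R_+\times\mathcal A)^{2r}$, so its dimension is at most $2r(k+1)$.

Let $T$ be the intersection of the closure of $\Sigma-\Sigma$ with the unit sphere. It is compact and has dimension at most $m-1$. The set
$$\{(v,\mathcal L):\ v\in T,\ \mathcal Lv=0\}$$
has dimension at most $(m-1)+(md-m)<md$. Its projection onto the space of operators therefore has measure zero. For every other operator, $\sigma(\mathcal L)=\min_{v\in T}\|\mathcal Lv\|>0$. ∎
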